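\documentclass{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\providecommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cont}{\mathfrak{c}}

\begin{document}

\title[Extreme couplings]{Extreme couplings and Monge plans without perfectness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\Gamma(\mu,\nu)$ be the set of couplings of two atomless probability measures. It has extreme points if $\mu$ or $\nu$ is perfect, and on Polish spaces the Monge plans are dense in it. We ask what remains of this without perfectness. For abstract spaces we construct, in ZFC, $\mu$ and $\nu$ such that $\Gamma(\mu,\nu)$ has no extreme points. Then there is no Monge plan, and no cost has a unique optimal plan. For separable metric spaces the question is undecidable. Under Martin's axiom, two atomless measures on subsets of $[0,1]$ may have only couplings that are absolutely continuous with respect to $\mu\times\nu$. In Laver's model, any two atomless measures are linked by measure preserving homeomorphisms between subspaces of outer measure one. The resulting plans are dense in $\Gamma(\mu,\nu)$, and they give the Kantorovich value of every cost which is upper-semicontinuous in one variable and satisfies the usual integrable bounds. In particular, it is independent of ZFC whether the duality theorem of \cite{RIGO} for separately continuous costs extends to Monge's problem.
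\end{abstract}

\maketitle

\section{Introduction}

Fix two probability spaces $(\X,\mathcal{F},\mu)$ and $(\Y,\mathcal{G},\nu)$ and put $\mathcal{H}=\mathcal{F}\otimes\mathcal{G}$. A \emph{plan}, or coupling, is a probability measure on $\mathcal{H}$ with marginals $\mu$ and $\nu$. The convex set of all plans is denoted by $\Gamma(\mu,\nu)$. A plan is called \emph{absolutely continuous} if it is so with respect to $\mu\times\nu$. Integrals are written $P(h)=\int h\,dP$.

Let $L$ consist of the functions $(f+g)(x,y)=f(x)+g(y)$, with $f$ and $g$ real valued, measurable, and integrable for $\mu$ and $\nu$ respectively. Let $M$ be the class of $\mathcal{H}$-measurable functions lying between two members of $L$. The primal and dual values of a cost $c\in M$ are
\begin{gather*}
\alpha(c)=\inf\bigl\{P(c):P\in\Gamma(\mu,\nu)\bigr\},\\
\beta(c)=\sup\bigl\{\mu(f)+\nu(g):f+g\in L,\ f+g\le c\bigr\}.
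\end{gather*}

Ramachandran and R\"uschendorf \cite{RR} proved $\alpha(c)=\beta(c)$ for all $c\in M$ when one of the marginals is perfect. Rigo \cite{RIGO} traded perfectness for regularity of the cost. For instance, if $\X$ and $\Y$ are separable metric spaces with their Borel $\sigma$-fields, then
\begin{gather}\label{rigo}
\alpha(c)=\beta(c)\quad\text{for each }c\in M\text{ with continuous sections;}
\end{gather}
see \cite[Theorem 7]{RIGO}. The nearly optimal plans behind \eqref{rigo}, built in the proof of \cite[Theorem 3]{RIGO}, are countable mixtures of product measures. They are absolutely continuous, and so look very different from the plans one usually meets in mass transportation. Plans induced by maps are also used in \cite{RIGO}, but their existence is a hypothesis (condition (4) there). This suggests the following question.

\vspace{0.2cm}

\noindent\emph{If $\mu$ and $\nu$ are atomless but not perfect, must there be plans of any other kind? Does $\Gamma(\mu,\nu)$ have extreme points? Does it contain plans induced by maps, and do these suffice to approach $\alpha(c)$?}

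\vspace{0.2cm}

The word ``map'' needs some care. An image of a perfect measure is perfect, so everywhere defined maps from $\mu$ to $\nu$ may fail to exist for a trivial reason. Call $D\subset\X$ \emph{thick} if its outer measure is 1. In this case $\mu_D(A\cap D)=\mu(A)$ defines a probability measure on the trace of $\mathcal{F}$ on $D$. A \emph{Monge plan} is a plan of the form
\begin{gather*}
P_\phi(H)=\mu_D\bigl\{x\in D:(x,\phi(x))\in H\bigr\},\quad H\in\mathcal{H},
\end{gather*}
where $D$ is thick, $\phi:D\rightarrow\Y$ is measurable and $\mu_D\circ\phi^{-1}=\nu$. If $\Y$ is Polish, $\phi$ has a measurable extension to $\X$, and this is the usual notion. The Monge value of $c\in M$ is
\begin{gather*}
\gamma(c)=\inf\bigl\{P(c):P\text{ a Monge plan}\bigr\},\quad\text{with }\inf\emptyset=+\infty.
\end{gather*}

For perfect measures the picture is well known. If one marginal is perfect, each finitely additive coupling is $\sigma$-additive on the field generated by the rectangles \cite[Theorem 2.1.3]{LIBRO}. Thus $\Gamma(\mu,\nu)$ is compact for convergence on rectangles, and it has extreme points by the Krein--Milman theorem. For atomless measures on Polish spaces, Monge plans are dense \cite{BROWN} and $\gamma(c)=\alpha(c)$ for continuous $c$ \cite{PRA}. The latter fact is extended to Radon measures in \cite{BKP}.

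Without perfectness, the answer has two parts.

For abstract spaces it is negative in ZFC. Theorem \ref{abstract} provides atomless $\mu$ and $\nu$ such that $\Gamma(\mu,\nu)$ has no extreme points at all.

For separable metric spaces, which is the setting of \eqref{rigo}, ZFC gives no answer (Theorem \ref{indep}). Under Martin's axiom, and in particular under the continuum hypothesis, all plans may be absolutely continuous (Theorem \ref{martin}). In Laver's model \cite{LAV}, on the contrary, any two atomless measures have thick subspaces that are homeomorphic through a measure preserving map. Such maps yield a dense subset of $\Gamma(\mu,\nu)$, and $\gamma(c)=\alpha(c)$ whenever $c\in M$ is upper-semicontinuous in one variable (Theorem \ref{laver}).

The closest earlier work we know of concerns extensions of a single measure. Under a set theoretic hypothesis, von Weizs\"acker \cite{VW} found a countably generated $\sigma$-field to which Lebesgue measure has extensions but no extreme ones. Motivated in part by this, Ros{\l}anowski and Shelah \cite{RS} devised a new forcing notion. It adds a continuous map whose graph meets a given thick subset of a product in a set with thick projection; see also \cite{BM}, which treats related questions for category. That statement does not produce a plan, since it says nothing of the second marginal. We need the map to be measure preserving, invertible and of nearly prescribed cost. All three properties come from letting a Laver real choose a permutation of the coordinates of the Cantor space. The argument for this (Lemma \ref{step}) is modelled on the proofs that Laver forcing preserves outer measure \cite{JS}, \cite{PAW}.

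\section{Preliminaries}

Metric spaces carry their Borel $\sigma$-fields. We write $\lambda$ for Lebesgue measure on $I=[0,1]$, $m$ for the fair coin measure on $\K=\{0,1\}^\omega$, and $\lambda^2$, $m^2$ for their squares. Outer measures are marked by a star and $\cont$ is the cardinality of $\mathbb{R}$. The sections of a subset $S$ of a product are $S_x=\{y:(x,y)\in S\}$ and $S^y=\{x:(x,y)\in S\}$.

A plan which is the only optimal one for some $c\in M$ is clearly an extreme point of $\Gamma(\mu,\nu)$. So is every Monge plan $P_\phi$. Indeed, given $B\in\mathcal{G}$, take $A_B\in\mathcal{F}$ with $A_B\cap D=\phi^{-1}(B)$. The sets $A_B\times\Y$ and $\X\times B$ differ by a $P_\phi$-null set. Hence any plan $P\ll P_\phi$ satisfies $P(A\times B)=\mu(A\cap A_B)$, and so $P=P_\phi$. If $\nu$ is atomless, $P_\phi$ is not absolutely continuous. To see this, partition $\Y$ into sets $B_1,\ldots,B_n$ of measure $1/n$. Then $\cup_i(A_{B_i}\times B_i)$ has $P_\phi$-measure 1 and product measure $1/n$.

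Two classical theorems will be used.

\begin{itemize}
\item (Mycielski \cite{MYC}) If $E\subset I^2$ is $\lambda^2$-null and $A\subset I$ is a Borel set with $\lambda(A)>0$, there is $R\subset A$ of cardinality $\cont$ such that $(x,x')\notin E$ for all distinct $x,x'\in R$. (The case of a general $A$ follows from $A=I$ by the isomorphism theorem for measures.)

\item (Oxtoby \cite{OXT}) An atomless probability measure on a Polish space is the image of $\lambda$ under a homeomorphic embedding of the irrationals of $I$.
\end{itemize}

Let $\mu$ be an atomless probability measure on a separable metric space $\X$. Apply Oxtoby's theorem to the completion of $\X$. After removing a null Borel set, $\X$ is identified, as a topological space and as a measure space, with a thick set of irrationals in $I$. By binary expansion, it is also identified with a thick subset of $\K$.

Four lemmas are needed. The first two involve no set theory.

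Say that $S\subset I^2$ is \emph{sparse} if it is $\sigma$-compact and both
\begin{gather*}
E(S)=\bigl\{(x,x'):S_x\cap S_{x'}\neq\emptyset\bigr\}\quad\text{and}\quad E'(S)=\bigl\{(y,y'):S^y\cap S^{y'}\neq\emptyset\bigr\}
\end{gather*}
are $\lambda^2$-null. These two sets are $\sigma$-compact, being projections of $\sigma$-compact sets. Since $S^y\times S^y\subset E(S)$ for each $y$, a sparse set is $\lambda^2$-null.

Extreme plans need not live on graphs \cite{LOS}, and sparse sets are a substitute for graphs. The next proof starts from the criterion of Douglas \cite{DOU} and Lindenstrauss \cite{LIN}, and from the known absence of cycles in suitable supports of extreme plans; see \cite{HW}.

\begin{lemma}\label{sparse}
Let $u:\X\rightarrow I$ and $v:\Y\rightarrow I$ be measurable, with $\mu\circ u^{-1}=\nu\circ v^{-1}=\lambda$. Suppose that $\mathcal{F}=\sigma(u)$ and $\mathcal{G}=\sigma(v)$ up to null sets. If $P$ is an extreme point of $\Gamma(\mu,\nu)$, there is a sparse set $S$ such that
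\begin{gather*}
P\bigl\{(x,y):(u(x),v(y))\in S\bigr\}=1.
\end{gather*}
\end{lemma}

\begin{proof}
Let $Q$ be the law of $(u,v)$ under $P$. The functions $f+g$, with $f$ and $g$ bounded and Borel on $I$, are dense in $L_1(Q)$. Otherwise, they are annihilated by a Borel function $h$ with $\abs{h}\le 1$ and $Q(\abs{h})>0$. By the assumption on $u$ and $v$, the measures with densities $1\pm h(u,v)$ with respect to $P$ are then two distinct plans with average $P$.

Let $(h_j)$ be a dense sequence in $C(I^2)$. By what was just said, there is a Borel set $S_0$ with $Q(S_0)=1$ on which each $h_j$ is a pointwise limit of functions $f+g$. We claim that $S_0$ contains no cycle. That is, there are no $k\ge 2$, distinct $x_1,\ldots,x_k$ and distinct $y_1,\ldots,y_k$ such that
\begin{gather*}
(x_i,y_i)\in S_0\quad\text{and}\quad(x_{i+1},y_i)\in S_0\quad\text{for all }i,\text{ where }x_{k+1}=x_1.
\end{gather*}
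For such points, the identity $\sum_ih(x_i,y_i)=\sum_ih(x_{i+1},y_i)$ holds when $h=f+g$. Hence it holds for each $h_j$, and then for each continuous $h$. This is absurd, as $(x_1,y_1)$ is none of the points $(x_{i+1},y_i)$.

Taking $k=2$, two different sections $S_0^y$ share at most one point. Thus only countably many of them have positive measure. The same is true of the sections $(S_0)_x$. Each horizontal or vertical line is $Q$-null. Therefore there is a $\sigma$-compact $S\subset S_0$ such that $Q(S)=1$ and all the sections of $S$ are null.

By symmetry, it remains to show that $E=E(S)$ is null. Suppose not. Let $C$ be the set of $(x_1,\ldots,x_4)\in I^4$ such that $(x_i,x_{i+1})\in E$ for all $i$, with $x_5=x_1$. Since $E$ is symmetric, two applications of the Cauchy--Schwarz inequality show that the measure of $C$ is
\begin{gather*}
\iint\lambda(E_{x}\cap E_{x'})^2\,dx\,dx'\ge\Bigl(\int\lambda(E_x)^2\,dx\Bigr)^2\ge\bigl(\lambda^2(E)\bigr)^4>0.
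\end{gather*}
On the other hand, two distinct points lie in at most one section $S^y$, and this section is null. By Fubini's theorem, the $\sigma$-compact set of triples lying in a common section is null. So $C$ has an element with distinct coordinates, no three of which lie in a common section. Choose $y_i$ with $x_i,x_{i+1}\in S^{y_i}$. The $y_i$ are then distinct, and we have found a cycle.
\end{proof}

\begin{lemma}\label{ac}
Let $\X$ and $\Y$ be separable metric spaces and $c\in M$. If $y\mapsto c(x,y)$ is upper-semicontinuous for each $x$, then $\alpha(c)$ is the infimum of $P(c)$ over the absolutely continuous plans $P$.
\end{lemma}

\begin{proof}
Let $(\mathcal{P}_n)$ be a refining sequence of countable Borel partitions of $\Y$, the cells of $\mathcal{P}_n$ having diameter less than $1/n$. Given $P\in\Gamma(\mu,\nu)$, define, as in \cite[Theorem 3]{RIGO},
\begin{gather*}
P_n=\sum_{B\in\mathcal{P}_n,\ \nu(B)>0}P(\,\cdot\times B)\times\nu(\,\cdot\mid B).
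\end{gather*}
This is an absolutely continuous plan. Further, $P_n(c)=P(c_n)$, where $c_n(x,y)$ is the $\nu$-average of $c(x,\cdot)$ on the cell of $\mathcal{P}_n$ containing $y$. These averages are defined for all $y$ outside a null set, and there $\limsup_nc_n\le c$ by upper-semicontinuity.

Take $f+g\in L$ with $c\le f+g$ and put $g_n=E_\nu(g\mid\mathcal{P}_n)$. Then $c_n\le f+g_n$, $\nu(g_n)=\nu(g)$, and $g_n\rightarrow g$ almost surely by martingale convergence. Fatou's lemma, applied to $f+g_n-c_n$, gives $\limsup_nP_n(c)\le P(c)$.
\end{proof}

We turn to Laver forcing $\mathbb{L}$, for which we refer to \cite{LAV} and \cite[Section 7.3]{BJ}. A condition is a tree $T\subset\omega^{<\omega}$ with a stem $s$, such that each $t\in T$ with $t\supseteq s$ has infinitely many immediate successors $t^\frown n$ in $T$. Smaller trees are stronger conditions, and $T_t$ is the set of nodes of $T$ comparable with $t$. The generic branch is denoted by $\ell$. The following two facts are standard.

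\begin{itemize}
\item[(L1)] Given a condition $T$ and a sentence of the forcing language, some condition $T'\subset T$ with the same stem decides the sentence.

\item[(L2)] Given $T$ and countably many sentences, there is a condition $T'\subset T$ with the same stem and with this property: for each of the sentences, every branch of $T'$ has an initial segment $t$ such that $T'_t$ decides it.
\end{itemize}

\emph{Laver's model} is the extension $V_{\omega_2}$ of a model of the continuum hypothesis by the countable support iteration $(\mathbb{P}_\xi:\xi\le\omega_2)$ of $\mathbb{L}$. We write $G_\xi$ for the generic filter on $\mathbb{P}_\xi$ and $V_\xi$ for the corresponding intermediate model. We need two more facts.

\begin{itemize}
\item[(L3)] Cardinals are preserved, and each $V_\xi$ with $\xi<\omega_2$ satisfies the continuum hypothesis. If $\delta\le\omega_2$ has uncountable cofinality, each real of $V_\delta$ belongs to $V_\xi$ for some $\xi<\delta$.

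\item[(L4)] If $\xi<\omega_2$ and $A\in V_\xi$ is a subset of $\K$, then $m^*(A)$ has the same value in $V_\xi$ and in $V_{\omega_2}$.
\end{itemize}

Fact (L4) is the theorem of Judah and Shelah \cite{JS} that countable support iterations of $\mathbb{L}$ preserve outer measure; see also \cite[Sections 6.3 and 7.3]{BJ} and \cite{KS}.

By a \emph{shuffle} we mean a map $\pi:\K\rightarrow\K$ of the form $\pi(x)=x\circ\sigma^{-1}$, where $\sigma$ is a permutation of $\omega$. A shuffle is a homeomorphism and preserves $m$. For any $Z\subset\K^2$, put
\begin{gather*}
Z[\pi]=\bigl\{x\in\K:(x,\pi(x))\in Z\bigr\}.
\end{gather*}

\begin{lemma}\label{step}
In a model $V$ of ZFC, let $Z\subset\K^2$ be thick for $m^2$, let $H_1,\ldots,H_k\subset\K^2$ be Borel sets and let $\epsilon>0$. In any $\mathbb{L}$-generic extension of $V$, there is a shuffle $\pi$ such that
\begin{gather}\label{good}
m^*\bigl(Z[\pi]\bigr)=1\quad\text{and}\quad m\bigl(H_j[\pi]\bigr)\ge m^2(H_j)-\epsilon\quad\text{for }j=1,\ldots,k.
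\end{gather}
Here the $H_j$ are reinterpreted in the extension, while $Z$ is kept unchanged.
\end{lemma}

\begin{proof}
To each $t\in\omega^{<\omega}$ we attach a finite partial injection $\sigma_t$ of $\omega$. Let $\sigma_\emptyset=\emptyset$ and $\sigma_{t^\frown n}=\sigma_t\cup\{(i,j)\}$, where $(i,j)$ is chosen as follows. If the length $\abs{t}$ is even, $i$ is the least integer outside the domain of $\sigma_t$ and $j$ is the $n$-th integer outside its range. If $\abs{t}$ is odd, $j$ is the least integer outside the range and $i$ is the $n$-th integer outside the domain. Along any $b\in\omega^\omega$, the union of the $\sigma_t$ is a permutation. Let $\pi_b$ be the corresponding shuffle. Define
\begin{gather*}
C_t=\bigl\{(x,y)\in\K^2:x(i)=y(j)\text{ for all }(i,j)\in\sigma_t\bigr\},\qquad Q_t=m^2(\,\cdot\mid C_t).
\end{gather*}
The graph of $\pi_b$ is the intersection of the $C_t$ along $b$, and each $Q_t$ has marginals $m$ and $m$.

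The density of $Q_{t^\frown n}$ with respect to $m^2$ is $2^{\abs{t}}1_{C_t}(1+w_n)$, where $w_n(x,y)=(-1)^{x(i)+y(j)}$ and $(i,j)$ is the pair added to $\sigma_t$. The $w_n$ are orthonormal in $L_2(m^2)$, so they tend weakly to 0. Hence
\begin{gather}\label{mix}
\lim_nQ_{t^\frown n}(H)=Q_t(H)\quad\text{for each Borel set }H\subset\K^2.
\end{gather}

The main point is the following implication. For any set $W\subset\K^2$ in $V$, any real $r\in V$ and any condition $T$ with stem $s$,
\begin{gather}\label{key}
T\Vdash m^*\bigl(W[\pi_\ell]\bigr)<r\quad\Longrightarrow\quad Q_s^*(W)\le r.
\end{gather}

To prove \eqref{key}, take a name $\dot U$ which $T$ forces to be an open set of measure less than $r$ containing $W[\pi_\ell]$. Shrink $T$, keeping its stem, so that the property in (L2) holds for the sentences ``$O\subset\dot U$'' with $O\subset\K$ clopen. In the proof of \eqref{key}, $t$ ranges over the nodes of $T$ extending $s$. Let $U_t$ be the union of the clopen sets $O$ such that $T_t\Vdash O\subset\dot U$. Then $U_t$ increases with $t$. Also, $m(U_t)\le r$, because each finite union of such sets $O$ has measure less than $r$. Put
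\begin{gather*}
D_t^0=C_t\setminus(U_t\times\K).
\end{gather*}
Then $Q_t(D_t^0)\ge 1-r$ and $D^0_{t^\frown n}\subset D_t^0$.

We first check that
\begin{gather}\label{notree}
\text{no }z\in W\text{ lies in }D_t^0\text{ for all nodes }t\supseteq s\text{ of a condition }T'\subset T.
\end{gather}
Suppose $z=(x,y)$ and $T'$ violate \eqref{notree}. Since $z\in C_t$ for all such $t$, the condition $T'$ forces $y=\pi_\ell(x)$, and so it forces $x\in\dot U$. There are then a condition $T''\subset T'$ and a clopen set $O\ni x$ with $T''\Vdash O\subset\dot U$. Following a branch of $T''$, we reach a node $t\in T''$, $t\supseteq s$, such that $T_t$ decides ``$O\subset\dot U$''. The decision is positive, for $T''_t$ extends both $T''$ and $T_t$. Thus $x\in U_t$, contrary to $z\in D_t^0$.

Next, for countable ordinals, define Borel sets
\begin{gather*}
D_t^{\xi+1}=\bigcap_p\ \bigcup_{n\ge p,\ t^\frown n\in T}D^\xi_{t^\frown n}\qquad\text{and}\qquad D_t^\xi=\bigcap_{\eta<\xi}D_t^\eta\quad\text{for limit }\xi.
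\end{gather*}
Since $D_t^1\subset D_t^0$ for all $t$, induction shows that $D_t^\xi$ decreases with $\xi$. Moreover,
\begin{gather*}
Q_t(D_t^\xi)\ge 1-r\quad\text{for all }t\text{ and all }\xi<\omega_1.
\end{gather*}
This is clear at limit steps. At a successor step, let $F_p$ be the $p$-th union in the definition of $D_t^{\xi+1}$. By the inductive hypothesis, $Q_{t^\frown n}(F_p)\ge 1-r$ for infinitely many $n$. Hence $Q_t(F_p)\ge 1-r$ by \eqref{mix}, and it suffices to let $p\rightarrow\infty$.

For each of the countably many $t$, the decreasing function $\xi\mapsto m^2(D_t^\xi)$ on $\omega_1$ is eventually constant. So there is $\xi<\omega_1$ such that
\begin{gather*}
N=\bigcup_t\bigl(D_t^\xi\setminus D_t^{\xi+1}\bigr)
\end{gather*}
is $m^2$-null. Let $z\in D_s^\xi\setminus N$. Whenever $z\in D_t^\xi$, we also have $z\in D_t^{\xi+1}$, and so $z\in D^\xi_{t^\frown n}$ for infinitely many $n$. Starting from $s$ and keeping these successors, we obtain a condition $T'\subset T$ with stem $s$ such that $z\in D_t^\xi\subset D_t^0$ for all its nodes $t\supseteq s$. By \eqref{notree}, $z\notin W$. Thus $W$ is disjoint from the Borel set $D_s^\xi\setminus N$, whose $Q_s$-measure is at least $1-r$. This proves \eqref{key}.

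Now $Q_s^*(Z)=1$ for every $s$, because $Q_s\ll m^2$. By \eqref{key}, no condition forces $m^*(Z[\pi_\ell])<r$ with $r<1$ rational. Hence every condition forces $m^*(Z[\pi_\ell])=1$.

Next, apply \eqref{key} with $s=\emptyset$ and $W$ the set $H_j$ as computed in $V$. This set is contained in its reinterpretation, and $Q_\emptyset=m^2$. So no condition with empty stem forces $m(H_j[\pi_\ell])<m^2(H_j)-\epsilon$. Using (L1) $k$ times, we get a condition $T$ with empty stem which forces \eqref{good} for $\pi=\pi_\ell$.

Finally, $T$ is isomorphic as a tree to $\omega^{<\omega}$, so that $\mathbb{L}$ is isomorphic to the part of $\mathbb{L}$ below $T$. Every $\mathbb{L}$-generic extension of $V$ is therefore also generated by an $\mathbb{L}$-generic filter containing $T$. The branch of this filter gives the required shuffle.
\end{proof}

\begin{lemma}\label{model}
In Laver's model, for every thick $Z\subset\K^2$, all Borel sets $H_1,\ldots,H_k\subset\K^2$ and every $\epsilon>0$, there is a shuffle $\pi$ satisfying \eqref{good}.
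\end{lemma}

\begin{proof}
This is a reflection argument of the usual kind. Fix a name $\dot Z$ for $Z$. For $\xi<\omega_2$, let $Z_\xi$ be the set of values of those $\mathbb{P}_\xi$-names $\dot z$ for points of $\K^2$ such that some $p\in G_\xi$ forces $\dot z\in\dot Z$ in $\mathbb{P}_{\omega_2}$. Then $Z_\xi\in V_\xi$ and the $Z_\xi$ increase with $\xi$. Their union is $Z$, by (L3) and because conditions have countable support.

Given $\xi<\omega_2$, only $\aleph_1$ compact subsets of $\K^2$ of positive measure are coded in $V_\xi$. Each of them meets $Z$. Hence there is $\theta(\xi)<\omega_2$ such that each of them meets $Z_{\theta(\xi)}$. Take $\delta<\omega_2$ of cofinality $\omega_1$, closed under $\theta$, and so large that $V_\delta$ contains $\epsilon$ and codes for the $H_j$. By (L3), every compact set coded in $V_\delta$ is coded at an earlier stage. It follows that $Z_\delta$ is thick in $V_\delta$.

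By Lemma \ref{step}, there is a shuffle $\pi$ which satisfies \eqref{good} in $V_{\delta+1}$, with $Z_\delta$ in place of $Z$. By (L4), the set $Z_\delta[\pi]$ is still thick in $V_{\omega_2}$, and it is contained in $Z[\pi]$. The other inequalities in \eqref{good} persist because the measure of a coded Borel set is absolute.
\end{proof}

\section{Plans without perfectness}

Abstract spaces and metric spaces behave differently, and we treat them in turn.

\subsection{The abstract case}

No additional axiom is used in this subsection.

\begin{theorem}\label{abstract}
There are atomless probability spaces $(\X,\mathcal{F},\mu)$ and $(\Y,\mathcal{G},\nu)$ such that $\Gamma(\mu,\nu)$ has no extreme points. For these spaces there is no Monge plan, in either direction, and no $c\in M$ has exactly one optimal plan.
\end{theorem}

\begin{proof}
Consider the pairs $(\mathcal{S},A)$, where $\mathcal{S}$ is a countable family of sparse sets and $A\subset I$ is a Borel set with $\lambda(A)>0$. There are $\cont$ such pairs, and we list them as $(\mathcal{S}_\xi,A_\xi)$, $\xi<\cont$. By recursion, we choose $x_\xi,y_\xi\in A_\xi$ such that, for all $S\in\mathcal{S}_\xi$,
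\begin{gather}\label{avoid}
(x_\xi,y_\eta)\notin S\ \text{ if }\eta<\xi,\qquad(x_\eta,y_\xi)\notin S\ \text{ if }\eta\le\xi.
\end{gather}

Suppose this has been done below $\xi$. The union of the sets $E(S)$, $S\in\mathcal{S}_\xi$, is null. By Mycielski's theorem, there is $R\subset A_\xi$ of cardinality $\cont$ which meets each section $S^y$, with $S\in\mathcal{S}_\xi$ and $y\in I$, in at most one point. Fewer than $\cont$ sections $S^{y_\eta}$ have to be avoided, so some $x_\xi\in R$ avoids all of them. The point $y_\xi$ is then found in the same way, using the sets $E'(S)$.

For a countable family $\mathcal{S}$ of sparse sets, let
\begin{gather*}
J(\mathcal{S})=\{\xi<\cont:\mathcal{S}\subset\mathcal{S}_\xi\}.
\end{gather*}
Call $N\subset\cont$ negligible if it is disjoint from some $J(\mathcal{S})$. Since $J(\cup_n\mathcal{S}_n')=\cap_nJ(\mathcal{S}_n')$ for any countable families $\mathcal{S}_n'$, the negligible sets form a $\sigma$-ideal.

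Let $\X=\Y=\cont$, $u(\xi)=x_\xi$ and $v(\xi)=y_\xi$. If $A\subset I$ is Borel and $\lambda(A)>0$, then $u^{-1}(A)$ is not negligible. Indeed, each pair $(\mathcal{S},A)$ occurs in the list, and its index belongs to $u^{-1}(A)\cap J(\mathcal{S})$. Consequently, the formula
\begin{gather*}
\mu\bigl(u^{-1}(A)\,\triangle\,N\bigr)=\lambda(A),\quad A\text{ Borel and }N\text{ negligible},
\end{gather*}
is unambiguous. It defines an atomless probability measure on the $\sigma$-field $\mathcal{F}$ of all sets of this form. Define $\mathcal{G}$ and $\nu$ in the same way from $v$.

Suppose $P$ is an extreme point of $\Gamma(\mu,\nu)$. By Lemma \ref{sparse}, there is a sparse set $S$ such that $(x_\xi,y_\eta)\in S$ for $P$-almost all $(\xi,\eta)$. Let $J=J(\{S\})$. Since $\mu(J)=\nu(J)=1$, we have $P(J\times J)=1$. But \eqref{avoid} gives $(x_\xi,y_\eta)\notin S$ for all $\xi,\eta\in J$, a contradiction.

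The other assertions follow, because Monge plans and unique optimal plans are extreme.
\end{proof}

The sets $J(\mathcal{S})$ are what makes the recursion possible in ZFC. They allow each step to deal with only countably many sparse sets, at the price of adding many null sets to the $\sigma$-fields. Theorem \ref{laver} below shows that this price cannot be avoided in ZFC.

\subsection{The metric case}

From now on, $\X$ and $\Y$ are separable metric spaces and $\mu$ and $\nu$ are atomless. We begin with the negative side, which is a recursion in the style of Sierpi\'nski. Its hypothesis follows from Martin's axiom.

\begin{theorem}\label{martin}
Suppose that every union of fewer than $\cont$ Lebesgue null sets is null. Then there are thick sets $\X,\Y\subset I$ such that, for the traces $\mu$ and $\nu$ of $\lambda$, every plan is absolutely continuous. Moreover, $\Gamma(\mu,\nu)$ has no extreme points.
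\end{theorem}

\begin{proof}
List the null Borel subsets of $I^2$ as $N_\xi$ and the Borel subsets of $I$ of positive measure as $A_\xi$, where $\xi<\cont$. At step $\xi$, choose $x_\xi\in A_\xi$ such that, for each $\zeta\le\xi$,
\begin{itemize}
\item the section $(N_\zeta)_{x_\xi}$ is null;
\item $x_\xi$ lies in none of the sections $N_\zeta^{y_\eta}$, $\eta<\xi$, which are null.
\end{itemize}
By Fubini's theorem, this only requires avoiding fewer than $\cont$ null sets. Choose then $y_\xi\in A_\xi$ symmetrically, with $\eta\le\xi$ in the second requirement. The sets $\X=\{x_\xi:\xi<\cont\}$ and $\Y=\{y_\xi:\xi<\cont\}$ are thick.

Fix $\zeta$ and let $\xi,\eta\ge\zeta$. If $\eta<\xi$, the section $N_\zeta^{y_\eta}$ is null, so $x_\xi$ is not in it. If $\xi\le\eta$, the section $(N_\zeta)_{x_\xi}$ is null, so $y_\eta$ is not in it. In both cases $(x_\xi,y_\eta)\notin N_\zeta$. The sets $\{x_\xi:\xi<\zeta\}$ and $\{y_\xi:\xi<\zeta\}$ are null, as they have fewer than $\cont$ points. Hence
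\begin{gather}\label{marg}
N_\zeta\cap(\X\times\Y)\subset(A\times\Y)\cup(\X\times B)
\end{gather}
for some $A\in\mathcal{F}$ and $B\in\mathcal{G}$ with $\mu(A)=\nu(B)=0$. Every $H\in\mathcal{H}$ with $(\mu\times\nu)(H)=0$ is the trace of some $N_\zeta$. By \eqref{marg}, it is null for all plans.

In particular, the trace of a sparse set is null for all plans. Lemma \ref{sparse}, applied to the inclusion maps, shows that no plan is extreme.
\end{proof}

For the positive side, let $\Gamma_0(\mu,\nu)$ be the set of Monge plans $P_\phi$ such that $\phi$ is a homeomorphism of its thick domain $D$ onto $\phi(D)$. Note that $\phi(D)$ is thick as well.

\begin{theorem}\label{laver}
In Laver's model, the following statements are true for all atomless probability measures $\mu$ and $\nu$ on separable metric spaces.

\begin{itemize}
\item[(i)] If $P$ is an absolutely continuous plan, $c_1,\ldots,c_q\in M$ and $\epsilon>0$, there is $P_\phi\in\Gamma_0(\mu,\nu)$ such that $\abs{P_\phi(c_i)-P(c_i)}<\epsilon$ for all $i$.

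\item[(ii)] $\Gamma_0(\mu,\nu)$ is dense in $\Gamma(\mu,\nu)$ for the topology of convergence on measurable rectangles.

\item[(iii)] $\gamma(c)=\alpha(c)$ if $c\in M$ and $y\mapsto c(x,y)$ is upper-semicontinuous for each $x$, or $x\mapsto c(x,y)$ is upper-semicontinuous for each $y$. The infimum defining $\gamma(c)$ may be restricted to $\Gamma_0(\mu,\nu)$.

\item[(iv)] Each member of $\Gamma_0(\mu,\nu)$ is the only optimal plan for some bounded Lipschitz cost.
\end{itemize}
\end{theorem}

\begin{proof}
(i) If $c\in M$, then $\abs{c}\le f+g$ for some $f+g\in L$. Truncating $c$ at the levels $\pm 2n$ changes it by at most $(f-n)^++(g-n)^+$. The integral of this bound is the same for all plans and tends to 0. So the $c_i$ may be assumed bounded, and then simple, with a common finite partition $H_1,\ldots,H_k$. On such a partition, the inequalities $P_\phi(H_j)\ge P(H_j)-\epsilon$ imply $\sum_j\abs{P_\phi(H_j)-P(H_j)}\le 2k\epsilon$. Thus it is enough to prove that, for all $H_1,\ldots,H_k\in\mathcal{H}$ and $\epsilon>0$,
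\begin{gather}\label{approx}
\text{some }P_\phi\in\Gamma_0(\mu,\nu)\text{ satisfies }P_\phi(H_j)\ge P(H_j)-\epsilon\text{ for all }j.
\end{gather}
Removing null Borel sets from $\X$ and $\Y$ does not affect this claim.

We first let $P=\mu\times\nu$. By Oxtoby's theorem, we may assume that $\X$ and $\Y$ are thick subsets of $\K$, with the traces of $m$. The set $Z=\X\times\Y$ is thick for $m^2$. In fact, a Borel set of positive measure has a section of positive measure over some $x\in\X$, and this section meets $\Y$. Write $H_j=H_j'\cap Z$ with $H_j'$ Borel in $\K^2$, so that $P(H_j)=m^2(H_j')$. Let $\pi$ be the shuffle given by Lemma \ref{model} for $Z$ and the $H_j'$. Then
\begin{gather*}
D=Z[\pi]=\X\cap\pi^{-1}(\Y)
\end{gather*}
is thick in $\K$, and hence in $\X$. The restriction $\phi$ of $\pi$ to $D$ is a homeomorphism onto a subset of $\Y$. For Borel $B\subset\K$,
\begin{gather*}
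\mu_D\bigl(\phi^{-1}(B\cap\Y)\bigr)=m\bigl(\pi^{-1}(B)\bigr)=m(B)=\nu(B\cap\Y).
\end{gather*}
Therefore $P_\phi\in\Gamma_0(\mu,\nu)$. Since $P_\phi(H_j)=m(H_j'[\pi])$, \eqref{approx} follows from \eqref{good}.

Next, suppose $P$ is a finite sum
\begin{gather}\label{block}
P=\sum_ap_a\,\mu(\,\cdot\mid A_a)\times\nu(\,\cdot\mid B_a),\qquad\mu(A_a)=\nu(B_a)=p_a>0,
\end{gather}
where the $A_a$ are disjoint open subsets of $\X$ and the $B_a$ are disjoint open subsets of $\Y$. Apply the first case to each pair $\mu(\,\cdot\mid A_a)$, $\nu(\,\cdot\mid B_a)$, on the spaces $A_a$ and $B_a$. We get maps $\phi_a:D_a\rightarrow B_a$ with $D_a$ thick in $A_a$. Their union $\phi$ has thick domain, and it is a homeomorphism onto its range because the $A_a$ and the $B_a$ are open. Moreover $P_\phi=\sum_ap_aP_{\phi_a}$, and \eqref{approx} holds again.

It remains to see that every absolutely continuous plan $P$ can be approximated, on finitely many given sets, by plans of type \eqref{block}. This time we regard $\X$ and $\Y$ as thick sets of irrationals in $I$. Let $A_i$ and $B_i$ be their traces on the $i$-th dyadic interval of length $2^{-n}$, and put
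\begin{gather*}
p_{ij}=P(A_i\times B_j),\qquad P_n=\sum_{i,j}p_{ij}\,\mu(\,\cdot\mid A_i)\times\nu(\,\cdot\mid B_j).
\end{gather*}
By martingale convergence of the densities, $P_n\rightarrow P$ in total variation.

Fix $n$ and let $N\ge 1$. Cut the $i$-th dyadic interval into $N$ equal parts, and cut each part into consecutive open intervals of relative lengths $2^np_{ij}$, $j=1,\ldots,2^n$. Let $A_{ij}\subset A_i$ be the trace on $\X$ of the union of the $N$ intervals with index $j$. Define $B_{ij}\subset B_j$ symmetrically. Then $\mu(A_{ij})=\nu(B_{ij})=p_{ij}$, and
\begin{gather*}
P_{n,N}=\sum_{p_{ij}>0}p_{ij}\,\mu(\,\cdot\mid A_{ij})\times\nu(\,\cdot\mid B_{ij})
\end{gather*}
is of type \eqref{block}. As $N\rightarrow\infty$, $P_{n,N}$ converges to $P_n$ on products of intervals, and the densities with respect to $\mu\times\nu$ stay uniformly bounded. Hence $P_{n,N}(H)\rightarrow P_n(H)$ for each $H\in\mathcal{H}$. This proves (i).

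(ii) Given a plan $P$ and finitely many rectangles, take finite measurable partitions $(A_i)$ of $\X$ and $(B_j)$ of $\Y$ such that each rectangle is a union of sets $A_i\times B_j$. The plan $\sum_{i,j}P(A_i\times B_j)\,\mu(\,\cdot\mid A_i)\times\nu(\,\cdot\mid B_j)$, with the null terms omitted, is absolutely continuous and agrees with $P$ on the given rectangles. Now apply (i).

(iii) Clearly $\alpha(c)\le\gamma(c)$. The opposite inequality follows from (i) and Lemma \ref{ac}, with the two spaces exchanged in the lemma if necessary.

(iv) Let $P_\phi\in\Gamma_0(\mu,\nu)$. Define $c$ to be the minimum of 1 and the distance from the graph of $\phi$, for the sum metric on $\X\times\Y$. Then $c$ is bounded and Lipschitz, and $P_\phi(c)=0=\alpha(c)$. By Kuratowski's extension theorem \cite[Theorem 3.8]{KEC}, $\phi$ extends to a continuous map $\psi$ from a $G_\delta$ set $\X_0\supset D$ into the completion of $\Y$. Since $D$ is thick, $\mu(\X_0)=1$. If $x\in\X_0$ and $c(x,y)=0$, then $y=\psi(x)$ by continuity. So each plan $P$ with $P(c)=0$ satisfies
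\begin{gather*}
P\bigl(A\times(B\cap\Y)\bigr)=\mu\bigl(A\cap\psi^{-1}(B)\bigr)
\end{gather*}
for all $A\in\mathcal{F}$ and all Borel subsets $B$ of the completion. This determines $P$.
\end{proof}

The last two theorems settle the question of the Introduction in the metric case.

\begin{theorem}\label{indep}
Consider the following properties of a pair $\mu$, $\nu$ of atomless probability measures on separable metric spaces.

\begin{itemize}
\item[(a)] Some plan is not absolutely continuous.

\item[(b)] $\Gamma(\mu,\nu)$ has an extreme point.

\item[(c)] Some bounded Lipschitz cost has exactly one optimal plan.

\item[(d)] There is a measure preserving homeomorphism between a thick subspace of $\X$ and a thick subspace of $\Y$.

\item[(e)] $\gamma(c)=\beta(c)$ for each $c\in M$ with continuous sections.
\end{itemize}
If ZFC is consistent then, for each of these properties, the assertion that every pair has it is independent of ZFC.
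\end{theorem}

\begin{proof}
Under the continuum hypothesis, the pair in Theorem \ref{martin} fails (a) and (b). It therefore has no Monge plans and no unique optimal plans, so it also fails (c), (d) and (e).

In Laver's model, $\Gamma_0(\mu,\nu)$ is nonempty by Theorem \ref{laver}(i). This gives (d). It also gives (a) and (b), because Monge plans are extreme and not absolutely continuous. Property (c) follows from Theorem \ref{laver}(iv), and (e) from Theorem \ref{laver}(iii) together with \eqref{rigo}.
\end{proof}

We end with a few comments on these results.

\begin{itemize}

\item Property (d) is a form of the isomorphism theorem for atomless measures in which completeness of the spaces is not assumed. In it, ``thick'' cannot be replaced by ``of measure one''. It suffices to take $\mu$ perfect and $\nu$ non-perfect.

\vspace{0.2cm}

\item The spaces of Theorem \ref{abstract} exist in every model of ZFC, including Laver's, and they have the measure algebra of $\lambda$. So, in Theorem \ref{laver}, separable metric spaces cannot be replaced by probability spaces with separable measure algebras, even if one only asks for a single extreme plan.

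\vspace{0.2cm}

\item Scarcity of plans is compatible with duality. The pair in Theorem \ref{martin} satisfies \eqref{rigo}. For the cost $c(x,y)=\abs{x-y}$ it has $\alpha(c)=\beta(c)=0$, while no plan is optimal and $\gamma(c)=+\infty$. By \eqref{marg}, this pair also gives a positive answer to Arveson's problem (see \cite{HS}, \cite{RIGO}) for every $H\in\mathcal{H}$: a set which is null for all plans is contained in $(A\times\Y)\cup(\X\times B)$ with $\mu(A)=\nu(B)=0$.

\vspace{0.2cm}

\item One point is left open. Theorem \ref{abstract} rules out extreme plans, but not all singular ones. We do not know whether ZFC alone provides two abstract atomless probability spaces all of whose plans are absolutely continuous. By Theorem \ref{indep}, it does not provide separable metric ones.

\end{itemize}

\end{document}
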